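# BISIMULATION METRICS FOR CONTINUOUS MARKOV DECISION PROCESSES: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferns, Panangaden and Precup [SIAM J. Comput., 40 (2011), pp. 1662–1714] proved that a continuous Markov decision process on a Polish space carries a continuous fixed-point pseudometric whose kernel is bisimilarity. They also proved that, on a compact space, this pseudometric is recovered almost surely by sampling and discretization. We give short, self-contained proofs of both theorems under the original hypotheses. The proofs use no infinite dimensional linear programming, no lattice of equivalence relations and no uniform Glivenko–Cantelli theorem. Their main device is to replace a test function by an infimum of shifted distance functions. The conclusions are slightly stronger than the original ones: the fixed point attracts every bounded pseudometric, measurable or not, and the bound on the approximation error is smaller.

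**Key words.** bisimulation, metrics, Markov decision process, Kantorovich distance, Lipschitz envelope

**AMS subject classifications.** 90C40, 60J05, 60B10

## 1. Introduction.

A Markov decision process (MDP) describes an agent whose actions earn rewards and move it at random between states. When there are too many states to plan with, one would like to merge those that behave alike. Bisimulation [15, 13] identifies states that can be merged at no cost, but an arbitrarily small change in the model can destroy it. Bisimulation metrics [5, 21, 9] avoid this defect by grading the difference between two states.

The basic results for continuous MDPs are due to Ferns, Panangaden and Precup [11], building on [10, 8]. Their Theorem 3.12 constructs the metric and establishes its properties. Their Theorem 5.3, which rests on the first, shows that the metric can be estimated from samples.

Both proofs call on substantial theory. The metric is first found among lower semicontinuous pseudometrics, by Kantorovich–Rubinstein duality for semicontinuous costs. Its kernel is identified after a separate lattice argument shows that bisimilarity is closed. Its continuity comes from a theorem on uniformity in weak convergence. The sampling result goes through an entropy criterion for uniform Glivenko–Cantelli classes. The later constructions on continuous spaces that we know of also depend on optimal transport theory (see § 5.1).

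We show that this theory can be dispensed with. The argument has three parts.

(i) A one-sided comparison inequality replaces duality (Lemma 3.1). Only the pseudometric on its right-hand side has to be continuous. This is enough, because every orbit of the fixed-point iteration can be trapped between continuous ones.

(ii) The Kantorovich distance to a fixed measure is controlled, to any accuracy, by finitely many continuous functions (Lemma 3.2). This one estimate gives both the continuity of the metric and the convergence of its estimates.

(iii) Each bisimulation relation is compared directly with the iterates. We never need to know beforehand that bisimilarity is closed, or even transitive.

In § 2 we fix notation and list the textbook facts that we use. We construct the metric in § 3 (Theorem 3.4) and prove the sampling theorem in § 4 (Theorem 4.2). Section 5 compares the argument with earlier ones and credits its ingredients.

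## 2. Background.

Throughout, $S$ is a nonempty Polish space with Borel σ-algebra $\Sigma$, and $P,Q$ are probability measures on $\Sigma$. We write $P(f)$ for $\int f\,dP$ and $\|\cdot\|$ for the uniform norm, and we put $TV(P,Q)=\sup_{X\in\Sigma}|P(X)-Q(X)|$. Weak convergence $P_n\Rightarrow P$ means that $P_n(f)\to P(f)$ for all bounded continuous $f$.

### 2.1. Markov Decision Processes and Bisimulation.

The setting is that of [11, § 3].

**Definition 2.1.** An *MDP* on $S$ consists of a finite nonempty set $A$ of actions, rewards $r^a_s\in[0,1]$ and probability measures $P^a_s$, for $a\in A$ and $s\in S$. We require that $r^a_{s_n}\to r^a_s$ and $P^a_{s_n}\Rightarrow P^a_s$ whenever $s_n\to s$.

For an equivalence relation $R$ on $S$, let $\Sigma(R)$ be the family of Borel sets that are unions of $R$-classes.

**Definition 2.2.** An equivalence relation $R$ is a *bisimulation relation* if $sRt$ holds exactly when

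$$r^a_s=r^a_t\quad\text{and}\quad P^a_s(X)=P^a_t(X)\qquad\text{for all }a\in A,\ X\in\Sigma(R).$$

The largest such relation is called *bisimilarity*. Its existence is part of what we prove.

### 2.2. The Kantorovich Distance.

Let $\mathfrak{met}$ be the set of all bounded pseudometrics on $S$. Let $\mathfrak{lsc}$ and $\mathfrak{cts}$ consist of those that are, respectively, lower semicontinuous and continuous on $S\times S$. Uniform limits preserve the pseudometric axioms and continuity, so $\mathfrak{met}$ and $\mathfrak{cts}$ are complete in the uniform norm. We write $\bot$ for the zero pseudometric and $Rel(h)$ for the kernel $\{(x,y):h(x,y)=0\}$. Every pseudometric $m$, on any set, satisfies

$$|m(x,y)-m(x',y')|\le m(x,x')+m(y,y').\tag{2.1}$$

**Definition 2.3.** For $h\in\mathfrak{met}$, let $Lip(h)$ be the set of bounded Borel functions $f$ with $f(x)-f(y)\le h(x,y)$ for all $x,y$. The *Kantorovich distance* is

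$$T_K(h)(P,Q)=\sup_{f\in Lip(h)}\big(P(f)-Q(f)\big).$$

This is Definition 2.36 of [11], except that we allow any $h\in\mathfrak{met}$. Since $Lip(h)$ is closed under negation, $T_K(h)$ is a pseudometric. It is monotone in $h$, and $T_K(kh)=kT_K(h)$ for $k\ge0$.

By subtracting $\inf f$, we may restrict the supremum to functions with $0\le f\le\|h\|$. For these, $P(f)=\int_0^{\|h\|}P\{f>\tau\}\,d\tau$, and each set $\{f>\tau\}$ lies in $\Sigma(Rel(h))$. Hence

$$T_K(h)(P,Q)\le\|h\|\sup_{X\in\Sigma(Rel(h))}|P(X)-Q(X)|\le\|h\|\,TV(P,Q).\tag{2.2}$$

Given a nonempty family of points $y_j\in S$ and a bounded family of reals $v_j$, we call

$$g(x)=\inf_j\big(v_j+h(x,y_j)\big)$$

an *$h$-envelope*. This is McShane's formula [17]. An envelope is bounded, and the triangle inequality gives $|g(x)-g(x')|\le h(x,x')$. If $h\in\mathfrak{cts}$, then $g$ is therefore continuous and belongs to $Lip(h)$.

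### 2.3. Standard Results.

Besides bounded convergence and the strong law of large numbers for bounded real random variables, we use four textbook facts; see, for example, [6].

1. *Banach's theorem.* A contraction $G$ with constant $c<1$ on a nonempty complete metric space has a unique fixed point $x^*$, and all orbits converge to it. For every $x$,
$$d(x^*,x)\le\frac{d(Gx,x)}{1-c}.\tag{2.3}$$
2. *Inner regularity.* If $\mu$ is a finite Borel measure on $S$ and $X\in\Sigma$, then $\mu(X)$ is the supremum of $\mu(K)$ over compact $K\subseteq X$.
3. *Lusin's theorem, with Tietze extension.* For such $\mu$, a Borel $f:S\to[0,1]$ and $\epsilon>0$, some continuous $\phi:S\to[0,1]$ agrees with $f$ on a compact set $K$ with $\mu(S\setminus K)<\epsilon$.
4. *The portmanteau inequality.* If $P_n\Rightarrow P$ and $C$ is closed, then $\limsup_n P_n(C)\le P(C)$.

The last two are needed only in Lemma 3.5.

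## 3. Bisimulation Metrics on Polish Spaces.

We begin with three lemmas, each proved with an envelope. The first is the comparison inequality.

**Lemma 3.1.** *Let $h\in\mathfrak{met}$, $h'\in\mathfrak{cts}$ and $\delta\ge0$. If $h\le h'+\delta$, then $T_K(h)\le T_K(h')+\delta$.*

*Proof.* Given $f\in Lip(h)$, let $g(x)=\inf_{y\in S}(f(y)+h'(x,y))$, which lies in $Lip(h')$. Taking $y=x$ shows that $g\le f$. The inequality $f(x)\le f(y)+h'(x,y)+\delta$ shows that $f\le g+\delta$. So

$$P(f)-Q(f)\le P(g)-Q(g)+\delta\le T_K(h')(P,Q)+\delta.\qquad\square$$

The second reduces the supremum in Definition 2.3 to a finite maximum.

**Lemma 3.2.** *Fix $h\in\mathfrak{cts}$ and $P$. For each $\epsilon>0$ there is a finite set $G_\epsilon$ of bounded continuous functions such that, for all $Q$,*

$$T_K(h)(Q,P)\le3\epsilon+\max_{g\in G_\epsilon}\big(Q(g)-P(g)\big).$$

*Consequently:*

*(a) if $P_n\Rightarrow P$, then $T_K(h)(P_n,P)\to0$;*

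*(b) if $P_n=\frac1n\sum_{k=1}^n\delta_{X_k}$, where the $X_k$ are independent with law $P$, then $T_K(h)(P_n,P)\to0$ almost surely.*

*Proof.* Let $z_1,z_2,\dots$ be dense in $S$ and put $u_m(x)=\min_{j\le m}h(x,z_j)$. Since $h$ is continuous, $u_m$ decreases to $0$ pointwise. Fix $m$ with $P(u_m)\le\epsilon$. Let $G_\epsilon$ be the finite set of envelopes

$$g(x)=\min_{j\le m}\big(v_j+h(x,z_j)\big),\qquad v_j\in\epsilon\mathbb Z\cap[0,\|h\|+\epsilon].$$

Given $f\in Lip(h)$ with $0\le f\le\|h\|$, obtain $v_j$ by rounding $f(z_j)$ up to a multiple of $\epsilon$. Then

$$f(x)\le v_j+h(x,z_j)\le f(x)+\epsilon+2h(x,z_j).$$

Minimizing over $j$ gives $f\le g\le f+\epsilon+2u_m$. Hence $Q(f)-P(f)\le Q(g)-P(g)+3\epsilon$, which proves the inequality.

Part (a) is immediate. For (b), apply the strong law to each function in the countable set $\bigcup_{l\ge1}G_{1/l}$. □

The third says what it means for two measures to be at distance zero.

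**Lemma 3.3.** *Let $h\in\mathfrak{cts}$. Then $T_K(h)(P,Q)=0$ exactly when $P$ and $Q$ agree on $\Sigma(Rel(h))$.*

*Proof.* Agreement implies distance zero by (2.2). Conversely, suppose that the distance is zero, and let $X\in\Sigma(Rel(h))$. We may assume that $\emptyset\ne X\ne S$.

Take nonempty compact sets $K\subseteq X$ and $L\subseteq S\setminus X$. The continuous function $h$ has no zero on $K\times L$, so it has a minimum $\delta>0$ there. The function $g(x)=\min\{\delta,\inf_{y\in L}h(x,y)\}$ lies in $Lip(h)$, equals $\delta$ on $K$ and vanishes on $L$. Thus

$$\delta P(K)\le P(g)=Q(g)\le\delta\,(1-Q(L)).$$

Inner regularity gives $P(X)\le1-Q(S\setminus X)=Q(X)$. Exchanging $P$ and $Q$ gives equality. □

The following statement contains Theorem 3.12 of [11]. There, items 1 and 3 are asserted within $\mathfrak{lsc}$. The bound in item 5 is the one given in Lemma 3.18 of that paper.

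**Theorem 3.4.** *Fix an MDP on $S$ and $c\in(0,1)$. For $h\in\mathfrak{met}$ put*

$$F(h)(s,t)=\max_{a\in A}\Big((1-c)|r^a_s-r^a_t|+c\,T_K(h)(P^a_s,P^a_t)\Big).$$

*Then $F$ maps each of $\mathfrak{met}$, $\mathfrak{lsc}$ and $\mathfrak{cts}$ into itself, and the following hold.*

1. *There is exactly one $\rho^*\in\mathfrak{met}$ with $F(\rho^*)=\rho^*$, and it takes values in $[0,1]$.*
2. *The kernel of $\rho^*$ is bisimilarity.*
3. *For every $h_0\in\mathfrak{met}$, the iterates $F^n(h_0)$ converge uniformly to $\rho^*$. More precisely,*
$$\rho^*-c^n\le F^n(h_0)\le\rho^*+c^n\|h_0\|.$$
4. *The fixed point $\rho^*$ belongs to $\mathfrak{cts}$.*
5. *If a second MDP with the same states and actions has parameters $\hat r,\hat P$ and fixed point $\hat\rho$, then*
$$\|\hat\rho-\rho^*\|\le2\|\hat r-r\|+\frac{2c}{1-c}\sup_{a,s}TV(\hat P^a_s,P^a_s).$$
6. *Multiplying the rewards by $k\in[0,1]$ multiplies $\rho^*$ by $k$.*

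### 3.1. Proof of Theorem 3.4.

Sums and finite maxima of pseudometrics are pseudometrics, and (2.2) gives $\|F(h)\|\le1-c+c\|h\|$. So $F$ maps $\mathfrak{met}$ into itself. It is monotone, and by Lemma 3.1, for $\delta\ge0$,

$$h\le h'+\delta\ \text{ and }\ h'\in\mathfrak{cts}\quad\Longrightarrow\quad F(h)\le F(h')+c\delta.\tag{3.1}$$

*Existence and continuity.* Let $h\in\mathfrak{cts}$. If $s_n\to s$, then $F(h)(s_n,s)\to0$ by Definition 2.1 and Lemma 3.2(a). By (2.1), $F(h)$ is therefore continuous on $S\times S$. So $F$ maps $\mathfrak{cts}$ into itself, and by (3.1) it is a $c$-contraction there. Let $\rho^*\in\mathfrak{cts}$ be its fixed point. From $\|\rho^*\|\le1-c+c\|\rho^*\|$ we get $\|\rho^*\|\le1$.

*Convergence and uniqueness.* Let $h_0\in\mathfrak{met}$. Apply (3.1) $n$ times to each of the inequalities $h_0\le\rho^*+\|h_0\|$ and $\rho^*\le\bot+1$. This is permitted because $\rho^*$ and all the iterates of $\bot$ are continuous. Using also monotonicity, we obtain

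$$F^n(h_0)\le\rho^*+c^n\|h_0\|,\qquad\rho^*\le F^n(\bot)+c^n\le F^n(h_0)+c^n.$$

In particular, every fixed point in $\mathfrak{met}$ equals $\rho^*$. Items 1, 3 and 4 are proved.

*The kernel.* By the fixed-point equation, $\rho^*(s,t)=0$ exactly when $r^a_s=r^a_t$ and $T_K(\rho^*)(P^a_s,P^a_t)=0$ for all $a$. By Lemma 3.3, this says that $Rel(\rho^*)$ is a bisimulation relation.

Now let $R$ be any bisimulation relation. If $R\subseteq Rel(h)$, then $\Sigma(Rel(h))\subseteq\Sigma(R)$, and so $R\subseteq Rel(F(h))$ by (2.2). By induction every $F^n(\bot)$ vanishes on $R$, and hence so does $\rho^*$. This proves item 2. We used only that $R$-related states satisfy the equalities in Definition 2.2, so the result also holds when bisimulation is defined by that implication alone.

*Dependence on the parameters.* Let $\hat F$ be the operator of the second MDP. Applying (2.1) to the reward terms and to $T_K(\rho^*)$, and then using (2.2), we find

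$$\|\hat F(\rho^*)-F(\rho^*)\|\le2(1-c)\|\hat r-r\|+2c\sup_{a,s}TV(\hat P^a_s,P^a_s).$$

Since $F(\rho^*)=\rho^*$, item 5 follows from (2.3) for $\hat F$ on $\mathfrak{cts}$. If $\hat r=kr$ and $\hat P=P$, then $\hat F(k\rho^*)=kF(\rho^*)=k\rho^*$, which gives item 6.

All six items are now established. It remains to show that $F$ preserves $\mathfrak{lsc}$. We have no use for this fact, but it is implicit in the statement in [11], so we prove it.

**Lemma 3.5.** *If $h\in\mathfrak{lsc}$, $P_n\Rightarrow P$ and $Q_n\Rightarrow Q$, then $T_K(h)(P,Q)\le\liminf_nT_K(h)(P_n,Q_n)$.*

*Proof.* By scaling, assume $h\le1$. Fix $f\in Lip(h)$ with values in $[0,1]$, and fix $\epsilon\in(0,1)$. Take $\phi$ and $K$ from Lusin's theorem for the measure $P+Q$. Then

$$P(f)-Q(f)\le P(\phi)-Q(\phi)+\epsilon.\tag{3.2}$$

The set $\{(x,y):\phi(x)-\phi(y)<h(x,y)+\epsilon\}$ is open and contains the compact set $K\times K$. It therefore contains $W\times W$ for some open $W\supseteq K$. For large $n$, the portmanteau inequality gives $(P_n+Q_n)(S\setminus W)<\epsilon$. So there is a nonempty compact $K_n\subseteq W$ with $(P_n+Q_n)(S\setminus K_n)<\epsilon$. Put

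$$g_n(x)=\min\Big\{1,\ \min_{y\in K_n}\big(\phi(y)+h(x,y)\big)\Big\}.$$

The inner minimum is attained, by lower semicontinuity. For $\tau<1$, the set $\{g_n\le\tau\}$ is thus the projection to $S$ of a closed subset of $S\times K_n$, and it is closed because $K_n$ is compact. Hence the truncated envelope $g_n$ is Borel and lies in $Lip(h)$.

On $K_n$ we have $\phi-\epsilon\le g_n\le\phi$, by the choice of $W$. Everywhere we have $|\phi-g_n|\le1$. Therefore

$$P_n(\phi)-Q_n(\phi)\le P_n(g_n)-Q_n(g_n)+2\epsilon\le T_K(h)(P_n,Q_n)+2\epsilon.$$

The left side tends to $P(\phi)-Q(\phi)$. With (3.2), this gives $P(f)-Q(f)\le\liminf_nT_K(h)(P_n,Q_n)+3\epsilon$, and $f$ and $\epsilon$ were arbitrary. □

For $h\in\mathfrak{lsc}$, the lemma makes each map $(s,t)\mapsto T_K(h)(P^a_s,P^a_t)$ lower semicontinuous. Sums and finite maxima preserve this property, so $F(h)\in\mathfrak{lsc}$. The proof of Theorem 3.4 is complete. □

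**Remark 3.6.** In [11] this last step is deduced from the assertion, in Theorem 2.39 there, that continuous test functions suffice to compute $T_K(h)$ for every $h\in\mathfrak{lsc}$. That assertion can fail on a noncompact space, so Lemma 3.5 also repairs a step of the original proof.

For an example, let $S$ be the topological sum of the Polish spaces

$$S_0=[1,\infty),\qquad S_1=\{0\}\cup\{1/n:n\ge1\},\qquad S_2=[0,1]\setminus\{1/n:n\ge1\},$$

where $n$ ranges over integers. Identify each $x\in S_0$ with the point $1/x$ in whichever of $S_1,S_2$ contains it. This equivalence relation is closed, so the indicator $h$ of its complement lies in $\mathfrak{lsc}$.

Let $p\in S_1$ and $q\in S_2$ be the two copies of $0$, and let $f\in Lip(h)$ be continuous. As $x\to\infty$ in $S_0$, the value $f(x)$ tends to $f(p)$ along the integers and to $f(q)$ along the nonintegers. Continuity on $S_0$ forces $f(p)=f(q)$. Yet the indicator of $\{p\}$ belongs to $Lip(h)$, so $T_K(h)(\delta_p,\delta_q)=1$.

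### 3.2. Value Function Bounds.

For completeness we include the bound that links the metric to planning [11, Theorem 3.20], with its usual inductive proof. For $\gamma\in[0,1)$, the optimal value function $V^*$ is the uniform limit of the iterates $V_0=0$ and $V_{n+1}(s)=\max_a(r^a_s+\gamma P^a_s(V_n))$.

**Corollary 3.7.** *If $\gamma\le c$, then $(1-c)|V^*(s)-V^*(t)|\le\rho^*(s,t)$ for all $s,t$.*

*Proof.* Suppose that $(1-c)V_n\in Lip(\rho^*)$, as is true for $n=0$. Then

$$(1-c)|V_{n+1}(s)-V_{n+1}(t)|\le\max_a\Big((1-c)|r^a_s-r^a_t|+\gamma\,T_K(\rho^*)(P^a_s,P^a_t)\Big)\le\rho^*(s,t).$$

So the bounded function $(1-c)V_{n+1}$ is continuous and lies in $Lip(\rho^*)$. Let $n\to\infty$. □

## 4. Distance Approximation by Sampling.

We first recall the scheme of [11, § 5]. Let $(S,d)$ be a compact metric space with a countable dense subset $U$. For each $\epsilon>0$, fix a rounding map $[\cdot]:S\to U$ with finite image $[S]$ such that

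$$\rho^*(s,[s])\le\epsilon\qquad\text{for all }s\in S.\tag{4.1}$$

Since $\rho^*$ is uniformly continuous, any map that moves points by a small enough $d$-distance satisfies (4.1), and compactness provides one with finite image. These are the maps used in [11]. They need not be measurable.

For each $a\in A$ and $u\in U$, let $X^a_{u,1},X^a_{u,2},\dots$ be independent samples from $P^a_u$. The empirical measure and its rounded version are

$$P^a_{i,u}=\frac1i\sum_{k=1}^i\delta_{X^a_{u,k}},\qquad[P^a_{i,u}]=\frac1i\sum_{k=1}^i\delta_{[X^a_{u,k}]}.$$

For $h\in\mathfrak{met}$, two measures $\mu=\frac1i\sum_k\delta_{x_k}$ and $\nu=\frac1i\sum_k\delta_{y_k}$ are compared by the cost of an optimal assignment,

$$T^i_K(h)(\mu,\nu)=\min_\sigma\frac1i\sum_{k=1}^ih(x_k,y_{\sigma(k)}),$$

where $\sigma$ ranges over the permutations of $\{1,\dots,i\}$. The link with Definition 2.3 is a classical finite identity [7], which one more envelope proves.

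**Lemma 4.1.** *For $h\in\mathfrak{cts}$ and $\mu,\nu$ as above, $T^i_K(h)(\mu,\nu)=T_K(h)(\mu,\nu)$.*

*Proof.* Averaging the inequalities $f(x_k)-f(y_{\sigma(k)})\le h(x_k,y_{\sigma(k)})$ gives $T_K\le T^i_K$.

For the converse, number the $y_k$ so that the identity permutation is optimal. In the complete directed graph on $\{1,\dots,i\}$, give the arc $j\to k$ the weight $w_{jk}=h(x_j,y_k)-h(x_j,y_j)$. No cycle has negative weight, since it would yield a cheaper permutation. So the walks starting at $j$, including the empty one, have a least weight $v_j$, and $v_j\le w_{jk}+v_k$. That is,

$$v_j+h(x_j,y_j)\le v_k+h(x_j,y_k)\qquad\text{for all }j,k.$$

The envelope $g(x)=\min_k(v_k+h(x,y_k))$ therefore satisfies $g(x_j)=v_j+h(x_j,y_j)$ and $g(y_j)\le v_j$. Hence $\mu(g)-\nu(g)\ge\frac1i\sum_jh(x_j,y_j)=T^i_K(h)(\mu,\nu)$. □

The next result is Theorem 5.3 of [11], together with its error bound (5.4). The coefficient $2(2+c)$ of that bound is lowered to $2(1+c)$.

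**Theorem 4.2.** *In this setting, let $i\ge1$ and $\epsilon>0$, and for $h\in\mathfrak{met}$ put*

$$F_{i,\epsilon}(h)(s,t)=\max_{a\in A}\Big((1-c)\,|r^a_{[s]}-r^a_{[t]}|+c\,T^i_K(h)\big([P^a_{i,[s]}],[P^a_{i,[t]}]\big)\Big).$$

*Then $F_{i,\epsilon}$ maps $\mathfrak{met}$ into itself, and the following hold.*

1. *There is exactly one fixed point $\rho^*_{i,\epsilon}$ of $F_{i,\epsilon}$ in $\mathfrak{met}$.*
2. *Every orbit of $F_{i,\epsilon}$ in $\mathfrak{met}$ converges uniformly to $\rho^*_{i,\epsilon}$.*
3. *With $\eta_{i,\epsilon}=\max_{a\in A,\,u\in[S]}T_K(\rho^*)(P^a_{i,u},P^a_u)$, we have*
$$\|\rho^*_{i,\epsilon}-\rho^*\|\le\frac{2(1+c)\epsilon+2c\,\eta_{i,\epsilon}}{1-c}.\tag{4.2}$$
*Outside a single null set, $\eta_{i,\epsilon}\to0$ as $i\to\infty$ for every $\epsilon>0$. In particular,*
$$\lim_{\epsilon\to0}\ \limsup_{i\to\infty}\ \|\rho^*_{i,\epsilon}-\rho^*\|=0\qquad\text{almost surely.}$$

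*Proof.* Fix an outcome of the sampling. The identity, inverses and composites of permutations give the three pseudometric axioms for $T^i_K(h)$. It follows that $F_{i,\epsilon}$ preserves $\mathfrak{met}$. Replacing $h$ by $h'$ changes the cost of each assignment by at most $\|h-h'\|$. So $F_{i,\epsilon}$ is a $c$-contraction, which gives items 1 and 2.

By (4.1), rounding a point changes the value of any $f\in Lip(\rho^*)$ by at most $\epsilon$. Thus

$$T_K(\rho^*)([P^a_{i,u}],P^a_u)\le\epsilon+\eta_{i,\epsilon}\qquad\text{for }a\in A,\ u\in[S].$$

Lemma 4.1 and (2.1) now give

$$\big|F_{i,\epsilon}(\rho^*)(s,t)-F(\rho^*)([s],[t])\big|\le2c(\epsilon+\eta_{i,\epsilon}).$$

Moreover, $F(\rho^*)([s],[t])=\rho^*([s],[t])$ is within $2\epsilon$ of $\rho^*(s,t)$. Hence $\|F_{i,\epsilon}(\rho^*)-\rho^*\|\le2(1+c)\epsilon+2c\,\eta_{i,\epsilon}$, and (2.3) yields (4.2).

Finally, $A\times U$ is countable. By Lemma 3.2(b), outside one null set $T_K(\rho^*)(P^a_{i,u},P^a_u)\to0$ for all $(a,u)\in A\times U$. For each $\epsilon$, the sequence $\eta_{i,\epsilon}$ is the maximum of finitely many of these sequences, so it too tends to zero. □

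**Remark 4.3.** The limits are taken in the same order as in [11, (5.5)], and an unrestricted double limit can fail. Take $S=[0,1]$ with one action, $r_s=s$ and $P_s=\frac12(\delta_0+\delta_1)$, so that $\rho^*(s,t)=(1-c)|s-t|$. Let $U$ be the set of dyadic rationals in $S$, round to the nearest point of finer and finer dyadic grids, and sample independently at different states.

For fixed $i$, almost surely some $u\in U$ has its first $i$ samples all equal to $0$, and some $v\in U$ has them all equal to $1$. Once the grid contains $u$ and $v$,

$$\rho^*_{i,\epsilon}(u,v)-\rho^*(u,v)=c\,\rho^*_{i,\epsilon}(0,1)\ge c(1-c).$$

## 5. Conclusions.

We have derived the existence, the properties and the sampling approximation of the bisimulation metric directly from the definition of $T_K$ by test functions. Table 5.1 shows what takes the place of each ingredient of the original proofs.

| Step | Ingredients in [11] | Here |
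|---|---|---|
| Fixed point and convergence | Kantorovich–Rubinstein duality for semicontinuous costs | Lemma 3.1 and monotonicity |
| Continuity | Duality; uniformity of weak convergence over equicontinuous classes | Lemma 3.2 |
| Kernel | Zero-distance lemma for semicontinuous costs; closedness of bisimilarity, via duality and the Knaster–Tarski theorem | Lemma 3.3 and an induction |
| Invariance of $\mathfrak{lsc}$ | Duality with continuous test functions | Lemma 3.5 |
| Sampling | Arzelà–Ascoli; image admissible Suslin classes; an entropy criterion; outer probability | Lemma 3.2 again |

*Table 5.1. Ingredients of the two proofs. Both also use Banach's theorem, inner regularity and the finite identity of Lemma 4.1.*

### 5.1. Related Work.

The theorems, the operator $F$ and the estimator are due to Ferns, Panangaden and Precup [9, 10, 11], in part with Castro [8]. The use of the Kantorovich distance for bisimulation goes back to van Breugel and Worrell [21].

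Several of our steps adapt steps of [11]. That paper observes, after constructing $\rho^*$, that $F$ preserves continuity, and it relates the iterates $F^n(\bot)$ to bisimilarity. Our Lemma 3.3 is a shortened form of its Lemma 3.7 for continuous costs. Our estimates in item 5 and in (4.2) condense its calculations by means of (2.3).

The tools themselves are classical. Envelopes are due to McShane [17], and Baldan, Bonchi, Kerstan and König [1] use Lipschitz extension in the study of behavioural metrics. The closest antecedent of Lemma 3.1 that we know is the treatment of nonexpansive Kantorovich liftings by Wild and Schröder [22]. It concerns functors on sets, where measurability does not arise. Lemma 3.2 is an explicit instance of the bracketing method of Blum [2] and DeHardt [4], and its two consequences are known from the work of Ranga Rao [18]. Lemma 4.1 is a form of Egerváry's theorem [7], proved with the potentials familiar from shortest paths and cyclic monotonicity [19]. Our contribution is to arrange these tools so that they suffice for the full theorems.

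Later work on continuous spaces relies on couplings. Ferns and Precup [12] identify the metric with the optimal value function of an optimal coupling of two copies of the MDP. Kemertas and Jepson [14] obtain fixed points for Wasserstein and Sinkhorn variants on compact spaces. When the distance is defined by couplings the contraction estimate is immediate, but identifying the resulting operator with $F$ requires the duality theorem.

Chen, Clerc and Panangaden [3] treat continuous time. Like us they iterate on continuous pseudometrics, but they use duality, stability of optimal transport and a minimax theorem. Luckhardt, Beohar and Kupke [16] obtain a least fixed point on analytic spaces without continuity hypotheses, a generality that we do not reach. Their proof uses a Riesz representation theorem, the Banach–Alaoglu theorem and a minimax theorem. For finite MDPs, Tao, Xu and You [20] give explicit sample sizes and an aggregation constant smaller than the one in (4.2).

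### 5.2. Future Work.

Continuity is what makes our envelopes measurable at no cost. If the rewards and transitions are only Borel, the iterates $F^n(\bot)$ need not be continuous, and an envelope over an uncountable set need not be Borel. It would be useful to know whether a comparison inequality like (3.1) can still replace the functional analysis of [16] in the discounted case.
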